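\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The price of forgetting the manifold:\\ reformulations without spurious stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
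A constrained problem on a compact Riemannian manifold can be reformulated in a Euclidean space, or in a way that keeps part of its geometry. We determine how many evaluations of a smooth black-box cost a reformulation needs per gradient if each of its first-order stationary points is to yield a KKT point, to arbitrary accuracy. Assume that the feasible set $\Omega$ is connected, has dimension at least three and satisfies LICQ. Let the reformulation live on a closed connected manifold $\calN$ times a compact convex set of any dimension. The answer is the largest prime power dividing the denominator of $\chi(\calN)/\chi(\Omega)$, where $\chi$ is the Euler characteristic. It is one if $\chi(\calN)=0$, and it is infinite if $\chi(\Omega)=0\neq\chi(\calN)$. Thus, where one evaluation suffices on the manifold, a Euclidean reformulation needs $2^n$ for a product of $n\geq2$ two-spheres, and no finite number is enough for $\mathrm{SO}(n)$, $n\geq3$. Keeping only some of the constraints can already lower the number from infinity to one. The lower bound extends to fixed points of continuous, deterministic, time-independent iterations. It does not assert that the spurious points are attracting.
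\end{abstract}

\section{Introduction}

This paper concerns problems of the form
\begin{equation}\label{eq:P}
\begin{aligned}
&\min_{x\in\calM} && f(x)\\
&\text{subject to} && g_i(x)\leq0 \text{ for } i\in\mathcal I, \qquad h_j(x)=0 \text{ for } j\in\mathcal E,
\end{aligned}
\end{equation}
where $\calM$ is a compact Riemannian manifold and all functions are smooth. We write $\Omega$ for the feasible set.

Liu and Boumal~\cite{LB} extended augmented Lagrangian and exact penalty methods to~\eqref{eq:P}. Their methods keep the iterates on $\calM$ and move the other constraints into the cost. When $\calM$ is cut out by equations, those could be penalized too. Liu and Boumal ask whether it can be better to keep the geometry of at least some constraints, and they give numerical evidence that it can.

Their convergence results for local subsolvers assume that the limit point is feasible~\cite[Props.~3.2 and~4.2]{LB}. The difficulty behind this assumption is that a penalty function may have stationary points which say nothing about~\eqref{eq:P}. One may hope to remove these points with a better design: more variables, more multipliers, another embedding. This suggests a precise version of the question. \emph{How expensive is a reformulation without spurious stationary points, and how does the expense depend on the manifold that is kept?}

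We allow a reformulation to be any continuously differentiable function $F_f$ on $\calN\times K$. Here $\calN$ is the manifold that is kept, and the compact convex set $K$ holds all other variables. The choice $\calN=\calM$ corresponds to the approach of~\cite{LB}, and a Euclidean reformulation has $\calN$ equal to a point. The design may use complete knowledge of $\calM$ and of the constraints. We charge only for the number $q$ of points at which $f$ must be inspected to evaluate $F_f$ and its gradient once.

\subsection{Contributions}

Assume that $\Omega$ is connected, has dimension at least three and satisfies the linear independence constraint qualification (LICQ). For a positive integer $b$, let $P(b)$ be the largest prime power dividing $b$, with $P(1)=1$. We prove that the least $q$ for which spurious stationary points can be avoided, for all smooth costs and at every accuracy, is
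\begin{equation}\label{eq:qstar}
q^*(\calN,\Omega)=
\begin{cases}
1 & \text{if } \chi(\calN)=0,\\
\infty & \text{if } \chi(\calN)\neq0 \text{ and } \chi(\Omega)=0,\\[2pt]
P\!\left(\dfrac{|\chi(\Omega)|}{\gcd(\chi(\Omega),\chi(\calN))}\right) & \text{otherwise.}
\end{cases}
\end{equation}

The first contribution is the lower bound, Theorem~\ref{thm:lower}. It does not depend on the dimension of $K$ or on conditioning. It survives any bounded number of further evaluations of $f$ after the stationary point is found, and it applies to continuous iterations that are not gradient methods. When $q^*=\infty$, it is quantitative: accuracy $\epsilon$ requires at least a constant times $\epsilon^{-1/3}$ evaluations, either per step or in post-processing.

The second contribution is a matching construction, Theorem~\ref{thm:upper}. When $q^*$ is finite, there is a reformulation with $q^*$ evaluations per gradient, all of whose stationary points yield exact KKT points. This is an existence result, not a practical algorithm.

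By~\eqref{eq:qstar}, keeping a manifold is never worse than keeping none. It can be better by an exponential or an infinite factor. Section~\ref{sec:examples} gives examples and discusses the limits of the model. The more technical proofs are in the appendix.

\subsection{Related literature}

Smooth exact penalties and landing methods replace a manifold by a Euclidean space. Their guarantees are typically confined to a neighborhood of the manifold; see Xiao et al.~\cite{XLT}, Goyens et al.~\cite{GEB} and Goyens and Feppon~\cite{GF}. For~\eqref{eq:P}, Birgin et al.~\cite{BFHMP} exclude infeasible accumulation points by assuming a constraint qualification at those points. Levin et al.~\cite{LKB} characterize the smooth parametrizations that preserve stationarity. Chandrasekaran et al.~\cite{CDRS} use degree theory to obtain convex reformulations of particular problems. In control theory, non-contractibility is a classical obstruction to continuous global stabilization~\cite{BB}. It is not the obstruction here, since some non-contractible sets have $q^*=1$. We are not aware of an earlier lower bound for all reformulations in the above sense.

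Several of our ideas come from complexity theory. Fearnley et al.~\cite{FGHS} hide unwanted stationary points inside instances of local search, and Hollender and Zampetakis~\cite{HZ} use such gadgets for unconstrained optimization. Goldberg and Hollender~\cite{GH} reduce the hairy ball theorem to Brouwer's theorem in the computational sense, which anticipates the finiteness of $q^*$ for even spheres. The passage from counting arguments to low-degree polynomial identities is due to Beame et al.~\cite{BCEIP}; see also~\cite{GHJ}. Beame and Riis~\cite{BR} showed that binomial coefficients and prime powers control the degree of such identities for the bijective pigeonhole principle. Lemma~\ref{lem:pebble} is known: it combines Cook's pebbling bound~\cite{Cook} with the link between pebbling and degree~\cite{RMNR}. Our use of Ramsey's theorem follows the pattern of~\cite{Yao}. To bring these tools to arbitrary manifolds, we rely on the wrinkling theorem of Eliashberg and Mishachev~\cite{EM}.

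\section{Preliminaries and notations}

\subsection{Assumptions and optimality conditions}

The following assumptions hold throughout. The manifold $\calM$ is compact and without boundary. The finitely many constraint functions are smooth ($C^\infty$) and fixed. The set $\Omega$ is nonempty and connected, and $\dim\calM-|\mathcal E|\geq3$. At each point of $\Omega$, the gradients of the active constraints are linearly independent. Finally, $\calN$ is a compact connected Riemannian manifold without boundary, possibly a point.

The cost ranges over $\calF=\{f\in C^\infty(\calM):\|f\|_{C^3}\leq1\}$.

\begin{definition}
A point $x\in\calM$ is an \emph{$\epsilon$-KKT point} of $f$ if $g_i(x)\leq\epsilon$ and $|h_j(x)|\leq\epsilon$ for all $i,j$, and
\[
\Big\|\grad f(x)+\sum_{i}\lambda_i\grad g_i(x)+\sum_j\gamma_j\grad h_j(x)\Big\|\leq\epsilon
\]
for some $\gamma$ and some $\lambda\geq0$ with $\lambda_i=0$ whenever $g_i(x)<-\epsilon$. For $\epsilon=0$, it is a \emph{KKT point}.
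\end{definition}

\subsection{Reformulations and iterations}

A \emph{query} at $x\in\calM$ returns the value and all derivatives of $f$ at $x$. Queries are chosen deterministically and may be adaptive. All other computation is free. If $\calM$ is embedded in a Euclidean space, queries off $\calM$ would not affect our lower bound. Indeed, each cost can be extended by a tubular projection and a cutoff, so that a query off $\calM$ amounts to one on $\calM$.

Let $K$ be a nonempty compact convex subset of a Euclidean space. We call $s=(u,w)\in\calN\times K$ a \emph{state}.

\begin{definition}
A \emph{$q$-query reformulation} assigns to each $f\in\calF$ a $C^1$ function $F_f$ on a neighborhood of $\calN\times K$, whose value and gradient at any state can be found with at most $q$ queries. A state is \emph{stationary} if $\grad_uF_f=0$ and $w=\Proj_K(w-\nabla_wF_f)$.
\end{definition}

\begin{definition}
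A \emph{$q$-query iteration} makes at most $q$ queries from the state $s=(u,w)$, produces $\xi_f(s)\in\mathrm T_u\calN$ and $w_f'(s)\in K$, and moves to $(\Exp_u\xi_f(s),w'_f(s))$. For each $f\in\calF$, the maps $\xi_f$ and $w'_f$ must be continuous. The iteration \emph{stalls} at $s$ if $\xi_f(s)=0$ and $w'_f(s)=w$.
\end{definition}

Projected gradient descent turns a $q$-query reformulation into a $q$-query iteration that stalls exactly at the stationary states. Another example of an iteration is a gradient step on an augmented Lagrangian with fixed penalty, followed by a clipped update of the multipliers.

A stalled state need not itself be a solution. We only ask that a solution can be obtained from it.

\begin{definition}
An \emph{$r$-query recovery rule} receives a state and makes at most $r$ queries. It \emph{succeeds at accuracy $\epsilon$} if one of the queried points is an $\epsilon$-KKT point of $f$. No continuity is required.
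\end{definition}

\subsection{The index}

If a $C^1$ function has a compact critical set in some open set, its \emph{index} there is the total Poincar\'e--Hopf index of its gradient. We use the following standard facts~\cite{Dold,Milnor}. The index is additive over disjoint pieces of the critical set, and multiplicative for sums of functions of separate variables. It is invariant under homotopies whose critical points stay in a compact set. Passing to a $p$-sheeted covering multiplies it by $p$. A nondegenerate critical point contributes the sign of its Hessian determinant. On a compact manifold with outward gradient along the boundary, the index is the Euler characteristic. Finally, if $\varrho$ retracts an open subset of a Euclidean space onto a compact set $X$, then
\begin{equation}\label{eq:lefschetz}
\deg(\mathrm{id}-\varrho)=\chi(X).
\end{equation}

We fix a smooth function $H$ with $H=0$ on $(-\infty,0]$, $H'>0$ on $(0,1)$ and $H=1$ on $[1,\infty)$. We write $v_p$ for the $p$-adic valuation and $\one_B$ for the indicator of a set $B$.

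\section{Main results}

\begin{theorem}\label{thm:lower}
Let $q,r$ be positive integers with $q<q^*(\calN,\Omega)$. There exists $\epsilon>0$ with the following property. For every compact convex $K$, every $q$-query iteration on $\calN\times K$ and every $r$-query recovery rule, there are a cost $f\in\calF$ and a state at which the iteration stalls and from which the rule fails at accuracy $\epsilon$.

If $\chi(\Omega)=0\neq\chi(\calN)$, one can take $\epsilon=c\,(q+r)^{-3}$, where $c>0$ depends only on $\calM$ and the constraints.
\end{theorem}

The accuracy is fixed first, so $K$, the iteration and the rule may all depend on it. As a special case, every $q$-query reformulation has, for some cost, a stationary state from which recovery fails.

\begin{theorem}\label{thm:upper}
If $q^*=q^*(\calN,\Omega)$ is finite, there exist a ball $K$, a $q^*$-query reformulation on $\calN\times K$, and a map $\calN\times K\to\calM$ independent of $f$, which sends every stationary state of $F_f$ to a KKT point of $f$. The gradient of $F_f$ is Lipschitz, uniformly over $f\in\calF$.
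\end{theorem}

Both proofs use the same tool, which we present first.

\section{Hiding critical points}

Critical points of total index zero cannot always be cancelled: a function on an odd sphere still has a minimum. However, they can always be traded for the critical points of a model function of our choice.

\begin{definition}
A \emph{family of pits} in dimension $D\geq1$ is a uniformly bounded family of $C^1$ functions $\Phi\colon[0,1]\times\R^D\to\R$, supported in a common compact set, such that
\[
\Phi(t,y)=0 \ \text{ for } t\leq\tfrac14,\qquad \Phi(t,y)=\phi(y)\ \text{ for } t\geq\tfrac34.
\]
Here $\phi$ is smooth, is common to the family, and satisfies $\max\phi>1$.
\end{definition}

The model function is $(t,y)\mapsto t-\Phi(t,y)$.

\begin{proposition}\label{prop:hide}
Fix a family of pits in dimension $D$. Let $Y$ be a connected Riemannian manifold of dimension at least $2D$, and let $\psi\colon Y\to\R$ be smooth, with compact critical set and index zero. Then there exist compact sets $Z,S\subset Y$, smooth maps $\pi\colon Z\to[0,1]\times\R^D$ and $a,b\colon Z\to\R$, a constant $c>0$, and for each pit $\Phi$ a function $\psi_\Phi\colon Y\to\R$ as smooth as $\Phi$, such that:
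\begin{enumerate}
\item[(i)] the interior of $S$ contains $Z$ and the critical set of $\psi$, and $\psi_\Phi=\psi$ outside $S$;
\item[(ii)] $\psi_\Phi=a+b\cdot(\Phi\circ\pi)$ on $Z$, while on a fixed neighborhood of $Y\setminus\operatorname{int}Z$ the function $\psi_\Phi$ is smooth and independent of $\Phi$;
\item[(iii)] $\|\grad\psi_\Phi\|\geq c$ on $S\setminus\operatorname{int}Z$, and $\|\grad\psi_\Phi\|\geq c\min\{1,\|\nabla(t-\Phi)\|\circ\pi\}$ on $Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hide}.
\end{proof}

For the lower bound, the critical points of $t-\Phi$ will solve a hard combinatorial problem. For the upper bound, they will solve~\eqref{eq:P} itself.

\section{The lower bound}

\subsection{Counting stalled states}

Degree theory says that the stalled states have total index $\chi(\calN)$. The next proposition splits this count into terms that each depend on a single run of $q$ queries, however large the dimension of $K$.

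\begin{proposition}\label{prop:count}
Consider an iteration on $\calN\times K$ and a finite family $\calS$ of costs in $\calF$. For each state $s$, let $\mathcal P_s$ be a partition of $\calS$ such that $(\xi_f(s),w'_f(s))$ is constant on each block. Call $B\subset\calS$ a \emph{stalling block} if it is a block of some $\mathcal P_s$, and there is a state (possibly different from $s$) at which the iteration stalls for all $f\in B$. Then there are integers $a_B$ such that
\begin{equation}\label{eq:count}
\chi(\calN)=\sum_{B\text{ stalling}}a_B\one_B(f)\qquad\text{for all } f\in\calS.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\subsection{A family of hard costs}

Our costs are indexed by two combinatorial objects.

The first is a \emph{pyramid} of height $N$. This is an array of bits $z_{ij}$, $0\leq j\leq i\leq N$, with $z_{00}=1$ and $z_{Nj}=0$ for all $j$. The other bits are free. The children of $(i,j)$ are $(i+1,j)$ and $(i+1,j+1)$. A \emph{sink} is a node with bit $1$ whose children both have bit $0$. Every pyramid has a sink, but there is a signed weighting of pyramids under which sinks cannot be seen.

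\begin{lemma}\label{lem:pebble}
For $N\geq4$, there is a $\Z$-linear map $E$ from integer-valued functions of $z$ to $\Z$ with the following properties. First, $E[1]=1$. Second, $E[\one_B]=0$ whenever $B$ is defined by prescribing at most $N-4$ free bits which, together with the fixed bits, exhibit a sink.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pebble}.
\end{proof}

The second object is a matching. Let $k=|\chi(\Omega)|$. Take $n+k$ \emph{sites} $o_1,\dots,o_k,a_1,\dots,a_n$ on one side and $n$ sites $b_1,\dots,b_n$ on the other. Let $m$ be any partial matching between the two sides. The \emph{status} of a site is its partner in $m$, or else ``unmatched''.

\begin{proposition}\label{prop:hard}
If $k=0$, let $n=0$. Otherwise, let $n$ be any sufficiently large integer. There is a constant $C$, depending only on $n$, $\calM$ and the constraints, such that for every $N\geq4$ there are costs $f_{m,z}\in\calF$, one for each partial matching $m$ and each pyramid $z$ of height $N$, with these properties:
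\begin{enumerate}
\item[(i)] a query to $f_{m,z}$ can be answered by reading the status of at most one site, and then at most $35$ bits of $z$;
\item[(ii)] if the queried point is a $(CN^3)^{-1}$-KKT point, then what was read includes an unmatched site or a sink.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $1\leq q<q^*$, we have $\chi(\calN)\neq0$. Set $N=35(q+r)+4$. If $k\neq0$, take $n>q+r$ large enough for Proposition~\ref{prop:hard} and for the use of Ramsey's theorem in Step~2, which involves only $k$ and $q$. Set $\epsilon=(CN^3)^{-1}$. Suppose for contradiction that, for every cost, recovery succeeds at accuracy $\epsilon$ from every stalled state.

Apply Proposition~\ref{prop:count} to the family $f_{m,z}$. Let $\mathcal P_s$ group the pairs $(m,z)$ according to everything that is read while answering the queries made from $s$. Each block is then a product $B=B'\times B''$, where $B'$ prescribes the status of at most $q$ sites and $B''$ prescribes at most $35q$ bits. Applying $E$ to~\eqref{eq:count} gives
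\begin{equation}\label{eq:afterE}
\chi(\calN)=\sum_{B\text{ stalling}}a_B\,E[\one_{B''}]\,\one_{B'}(m)\qquad\text{for all } m.
\end{equation}

\paragraph{Step 1: only blocks that prescribe an unmatched site contribute.}
Let $B$ be a stalling block that prescribes no unmatched site. Then $B'$ consists of the matchings containing a fixed $m_0$ with at most $q$ edges. Run the recovery rule from a state at which all costs in $B$ stall. Starting from $m_0$, whenever the rule reads a site that has no partner yet, match it to the first available site on the other side. This is possible because $n>q+r$. (If $k=0$, there are no sites to read.) We obtain a decision tree in $z$ of depth at most $35r$.

For $z\in B''$, this run is the true run on $f_{m,z}$, where $m\in B'$ is the matching that has been built at the end. The rule therefore succeeds. It has read no unmatched site, so it has read a sink. Hence the tree partitions $B''$ into sets which each prescribe at most $35(q+r)=N-4$ bits and exhibit a sink. Lemma~\ref{lem:pebble} gives $E[\one_{B''}]=0$.

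If $k=0$, then~\eqref{eq:afterE} now reads $\chi(\calN)=0$, a contradiction. In this case $C$ does not depend on $q$ or $r$, which proves the last claim of the theorem. From here on, $k\geq1$.

\paragraph{Step 2: making the coefficients depend only on order.}
Let
\[
\Delta=\gcd\Big\{\binom k1,\dots,\binom kq\Big\}.
\]
Declare that the default status of $a_i$ is $b_i$, and that of $b_i$ is $a_i$. The sites $o_l$ have no default status. An \emph{item} is a site together with a non-default status. The indicator of a default status equals one minus the sum of the indicators of the items at that site. By Step~1, equation~\eqref{eq:afterE} therefore expands to
\begin{equation}\label{eq:items}
\chi(\calN)=\sum_{T\text{ true in }m}\alpha(T)\qquad\text{for all }m,
\end{equation}
with integers $\alpha(T)$ independent of $m$. Here $T$ ranges over sets of at most $q$ items, at least one of which has the status ``unmatched''.

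Each $T$ mentions at most $2q$ of the subscripts $1,\dots,n$ of the sites $a_i$ and $b_i$. Color each set $J$ of at most $2q$ subscripts by the list of residues $\alpha(T)\bmod\Delta$, over those $T$ that mention exactly $J$. To compare lists, identify $J$ with $\{1,\dots,|J|\}$ in increasing order. The number of colors is bounded in terms of $k$ and $q$. By Ramsey's theorem, for $n$ large there is a set of $k(q+1)$ subscripts in which the color of a subset depends only on its size. Within this set, $\alpha(T)\bmod\Delta$ is unchanged by order-preserving substitutions of subscripts.

\paragraph{Step 3: evaluating at one matching.}
Write these subscripts in increasing order, row by row, in a table $i(\ell,l)$ with rows $\ell=1,\dots,q+1$ and columns $l=1,\dots,k$. Define $m$ as follows, for each column $l$:
\begin{itemize}
\item match $o_l$ with $b_{i(1,l)}$ (level $0$);
\item match $a_{i(\ell,l)}$ with $b_{i(\ell+1,l)}$, for $1\leq\ell\leq q$ (level $\ell$);
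\item leave $a_{i(q+1,l)}$ unmatched (level $q+1$).
\end{itemize}
All other sites have their default status. Thus each item that is true in $m$ has a level and a column.

Consider a set $T$ in~\eqref{eq:items}. It has an item at level $q+1$ and at most $q-1$ other items, so it misses one of the levels $1,\dots,q$. Let $\ell$ be the highest level it misses. The items below level $\ell$ mention only rows up to $\ell$. The items above level $\ell$ mention only later rows, and they occupy some number $j$ of columns, with $1\leq j\leq q$.

Keep the lower items fixed, and move the upper items to any other $j$ columns, preserving the order of the columns. The resulting set is again true in $m$ and occupies the same levels. It is obtained from $T$ by an order-preserving substitution of subscripts. The terms of~\eqref{eq:items} thus fall into classes of sizes $\binom kj$, with $1\leq j\leq q$, and $\alpha$ is constant modulo $\Delta$ on each class. It follows that $\Delta$ divides $\chi(\calN)$.

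Finally, $j\binom kj=k\binom{k-1}{j-1}$ shows that $v_p(\Delta)\geq v_p(k)-\lfloor\log_pq\rfloor$ for every prime $p$. Hence $p^{\,v_p(k)-v_p(\chi(\calN))}\leq q$ for every $p$. This says that $q^*\leq q$, a contradiction. \qed

\section{The upper bound}

We assemble the reformulation from pieces whose critical points all solve~\eqref{eq:P} and whose indices add up to $\chi(\calN)$. Proposition~\ref{prop:hide} then takes care of the remaining critical points.

\subsection{Carriers}

\begin{definition}
A \emph{$q$-carrier} consists of a manifold $W$, a nonempty set $X(y)\subset\calM$ of at most $q$ points for each $y\in W$, and a $C^1$ function $G_f\colon W\to\R$ for each smooth $f$ with $\|f\|_{C^3}$ sufficiently small, such that:
\begin{enumerate}
\item[(a)] $G_f(y)$ and $\mathrm dG_f(y)$ are determined by queries to $f$ at the points of $X(y)$;
\item[(b)] if $\mathrm dG_f(y)=0$, then all points of $X(y)$ are KKT points of $f$;
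\item[(c)] on compact sets, $\mathrm dG_f$ is Lipschitz uniformly in $f$, and $G_f\to G_0$ in $C^1$ as $\|f\|_{C^3}\to0$;
\item[(d)] the critical set of $G_0$ is compact.
\end{enumerate}
The \emph{index} of the carrier is that of $G_0$.
\end{definition}

We may always take $W$ to be an open subset of a Euclidean space. To do so, embed $W$, compose with a tubular projection, and add the squared distance to $W$. We may also add a new variable through its square, which preserves the index, or through minus its square, which negates it.

\begin{lemma}\label{lem:first}
There is a $1$-carrier of index $\chi(\Omega)$. Its domain is a neighborhood $W$ of $\Omega$ in some $\R^D$, and $G_0=\frac12\dist(\cdot,\Omega)^2$.
\end{lemma}
\begin{proof}
Embed $\calM$ in $\R^D$, and let $\bar f=f\circ\Proj_{\calM}$ near $\calM$. By LICQ and compactness, $\Proj_\Omega$ is single-valued and Lipschitz near $\Omega$, and the gradient of $\frac12\dist(\cdot,\Omega)^2$ there is $\mathrm{id}-\Proj_\Omega$~\cite{PRT}. On a smaller neighborhood $W$, take $X(y)=\{\Proj_\calM y\}$ and use the forward-backward envelope~\cite{TSP}:
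\[
G_f(y)=\bar f(y)-\tfrac12\|\nabla\bar f(y)\|^2+\tfrac12\dist\big(y-\nabla\bar f(y),\Omega\big)^2 .
\]
Its gradient is
\[
\nabla G_f(y)=\big(I-\nabla^2\bar f(y)\big)\big(y-\Proj_\Omega(y-\nabla\bar f(y))\big),
\]
which gives (a), (c) and (d). For small $f$, the first factor is invertible. A critical point $y$ then lies in $\Omega$ and minimizes $x\mapsto\frac12\|x-y+\nabla\bar f(y)\|^2$ over $\Omega$. This function has gradient $\nabla\bar f(y)$ at $x=y$, so LICQ gives (b). The index is $\chi(\Omega)$ by~\eqref{eq:lefschetz}.
\end{proof}

Copies of this carrier only produce multiples of $\chi(\Omega)$. Other indices are obtained by following several points at once and forgetting their labels up to a cyclic shift.

\begin{proposition}\label{prop:power}
Let $p$ be prime. If there is a $q$-carrier of index $e$, then there is a $pq$-carrier of index $(e^p-e)/p$.
\end{proposition}
\begin{proof}
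See Appendix~\ref{app:power}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: the indices.}
We claim that there is a finite list of $q^*$-carriers whose indices sum to $\chi(\calN)$. If $\chi(\calN)=0$, take the empty list. Otherwise $\chi(\Omega)\neq0$. If $p$ divides $e\neq0$, then
\[
\frac{e^p-e}{p}=\frac ep\,(e^{p-1}-1)
\]
has $p$-adic valuation $v_p(e)-1$. For each prime $p$ with $j=v_p(\chi(\Omega))-v_p(\chi(\calN))>0$, apply Proposition~\ref{prop:power} $j$ times to the carrier of Lemma~\ref{lem:first}. This gives a $p^j$-carrier whose index has valuation $v_p(\chi(\calN))$, and $p^j\leq q^*$. The greatest common divisor of these indices and of $\chi(\Omega)$ divides $\chi(\calN)$. Since carriers can be repeated and negated, B\'ezout's identity proves the claim.

\paragraph{Step 2: the pits.}
Let $W\subset\R^D$ and $G_f$ be as in Lemma~\ref{lem:first}. Choose $\eta>0$ so that the points with $\frac12\dist(\cdot,\Omega)^2\leq2\eta$ lie in $W$. Let $\omega$ be smooth, with $\omega=0$ on $[\eta,\infty)$, $\omega'<0$ on $(-\infty,\eta)$ and $\omega(\eta/2)=2$. For small $f$, the function $\omega\circ G_f$ on $\{G_0\leq2\eta\}$ vanishes near the boundary of that set, and we extend it by zero to $\R^D$. Let $\phi\geq0$ be smooth, supported in $\{G_0<\eta/4\}$, with maximum $2$. Then $\phi\leq\omega\circ G_f$ for small $f$. The functions
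\[
\Phi_f(t,y)=H(4t-1)\Big[\big(1-H(4t-2)\big)\,\omega(G_f(y))+H(4t-2)\,\phi(y)\Big]
\]
form a family of pits.

At a critical point of $t-\Phi_f$ we have $\partial_t\Phi_f=1$. This forces $\frac14<t<\frac12$ and $\omega(G_f(y))>0$. Then $\nabla_y\Phi_f=0$ forces $\nabla G_f(y)=0$, so $\Proj_\calM y$ is a KKT point of $f$.

\paragraph{Step 3: assembly.}
Let $Y=\calN\times\R^{n}$, with $n$ large and in particular $n\geq2D$. Denote the carriers of Step~1 by $G^j_f$. After adding at least two variables to each, we can place them in disjoint coordinate balls of $Y$. Let $U_j$ be a compact neighborhood of the critical set of $G_0^j$, chosen as the product of a compact set with a ball in the added variables. Then $Y_0=Y\setminus\bigcup_jU_j$ is connected.

By smoothing each $G^j_0$ away from its critical set and extending, we obtain a function $\psi$ on $Y$ with locally Lipschitz gradient such that:
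\begin{itemize}
\item $\psi=G_0^j$ near the critical set of $G^j_0$, and $\psi$ has no other critical point in $U_j$;
\item $\psi$ is smooth on $Y_0$, and $\psi(u,w)=\|w\|^2$ outside a compact set.
\end{itemize}
The index of $\psi$ on $Y$ is $\chi(\calN)$. By Step~1, its critical set in $Y_0$, which is compact, has index zero.

Let $\theta_j$ be a smooth cutoff, equal to one near the critical set of $G_0^j$ and supported in the part of $\operatorname{int}U_j$ where $\psi=G_0^j$. For a small $\delta>0$ and $f\in\calF$, define
\[
F_f=\psi+\theta_j\,(G^j_{\delta f}-G^j_0)\ \text{ on } U_j,\qquad F_f=\psi_{\Phi_{\delta f}}\ \text{ on } Y_0,
\]
where the second function comes from Proposition~\ref{prop:hide} applied to $Y_0$. Both expressions equal $\psi$ near $\partial U_j$. Evaluating $F_f$ and its gradient takes at most $q^*$ queries on $U_j$ and at most one on $Y_0$. The gradient is Lipschitz on compact sets, uniformly in $f$.

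By property (c), for $\delta$ small enough, every critical point in $U_j$ lies in the interior of $\{\theta_j=1\}$. There $F_f=G^j_{\delta f}$, and property (b) applies. By Proposition~\ref{prop:hide}, every critical point in $Y_0$ lies in $Z$ and projects to a critical point of $t-\Phi_{\delta f}$, so Step~2 applies. In both cases, a point of $\calM$ determined by the state alone is a KKT point of $\delta f$, hence of $f$. Finally, let $K$ be a ball so large that $F_f=\|w\|^2$ near $\calN\times\partial K$. No state on that boundary is stationary. \qed

\section{Examples and discussion}\label{sec:examples}

\subsection{Standard manifolds}

Suppose that there are no extra constraints, so $\Omega=\calM$. On $\calM$ itself, $F_f=f$ uses one query. Table~\ref{tab} gives the optimal number for a Euclidean reformulation. For Grassmannians, we use the fact that a prime power dividing $\binom ab$ is at most $a$.

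\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Manifold (of dimension at least three) & $\chi$ & $q^*(\text{point},\calM)$\\
\hline
Sphere of even dimension & $2$ & $2$\\
Sphere of odd dimension & $0$ & $\infty$\\
$\mathrm{SO}(n)$, or $\mathrm{Stiefel}(n,k)$ with $2\leq k<n$ & $0$ & $\infty$\\
$\mathrm{Oblique}(n,k)=(S^{k-1})^n$, $k$ odd & $2^n$ & $2^n$\\
$\mathrm{Oblique}(n,k)$, $k$ even & $0$ & $\infty$\\
Real projective space of even dimension & $1$ & $1$\\
Complex projective space $\mathbb{CP}^{n-1}$ & $n$ & $P(n)$\\
$k$-planes in $\R^n$, $n$ even and $k$ odd & $0$ & $\infty$\\
$k$-planes in $\R^n$, other cases & $\binom{\lfloor n/2\rfloor}{\lfloor k/2\rfloor}$ & at most $n/2$\\
\hline
\end{tabular}
\caption{Queries per gradient for a Euclidean reformulation without spurious stationary points.}
\label{tab}
\end{table}

\subsection{Keeping a subset of the constraints}

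The rank-two relaxation of minimum balanced cut in~\cite{LB} has the feasible set
\[
\Omega=\{(x_1,\dots,x_n)\in(S^1)^n: x_1+\dots+x_n=0\}.
\]
Write the balance condition as two linear equations, and let $n\geq5$ be odd. No feasible configuration is collinear, so LICQ holds. The set $\Omega$ is connected~\cite{KM} and has dimension $n-2$. Rotations act freely on it, so $\chi(\Omega)=0$. For general smooth costs on this set, no finite number of queries is enough in a Euclidean space. If we keep only the unit-norm constraints, then $\calN=(S^1)^n$ has $\chi(\calN)=0$, and one query is enough.

By contrast, the feasible set of non-negative PCA is contractible. There $q^*=1$ whether or not the sphere is kept.

\subsection{Scope}

Our results concern first-order stationarity and worst-case smooth costs. The stalled state in Theorem~\ref{thm:lower} may be unstable, so the theorem does not bound the running time from a feasible or random starting point. An algorithm can also leave the class of iterations by branching discontinuously, or by using randomness, an iteration counter or unbounded variables. For instance, it can jump to a known feasible point. The statement about stationary points of reformulations holds whichever solver is used.

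When $\chi(\Omega)\neq0$, the accuracy in Theorem~\ref{thm:lower} comes from Ramsey's theorem and is extremely small. This makes no difference for reformulations whose stationary points are meant to give exact KKT points. Finally, the construction in Theorem~\ref{thm:upper} depends on the constraints in a way that we have not made efficient.

\section{Conclusion}

For connected feasible sets of dimension at least three that satisfy LICQ, two Euler characteristics determine how many evaluations of the cost are needed to avoid spurious stationary points. In this sense the hypothesis of Liu and Boumal is correct: keeping the geometry of some of the constraints can give an advantage that no choice of penalty, embedding or auxiliary convex variables can match.

Three questions remain open. The first is the optimal exponent of $\epsilon$ when $q^*=\infty$. The second is whether the bound $2^n$ for products of spheres already holds at an accuracy with polynomially many digits. The third is what becomes of~\eqref{eq:qstar} for restricted costs, such as those invariant under a group action.

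\appendix

\section{Proof of Proposition~\ref{prop:hide}}\label{app:hide}

We use the relative wrinkling theorem, in the case of real-valued functions.

\begin{theorem}[Eliashberg and Mishachev~\cite{EM}]\label{thm:EM}
Let $\psi$ be a smooth function on a manifold $Y$. Suppose that $\mathrm d\psi$ agrees, outside a compact set, with a one-form that vanishes nowhere on $Y$. Then $\psi$ can be changed on a compact set so that all its critical points lie in finitely many disjoint open sets of the following kind. On each of them, up to diffeomorphisms of source and target, the function is $t^3-3t+Q(x)$ on a neighborhood of $[-1,1]\times\{0\}$ in $\R\times\R^{\dim Y-1}$, where $Q$ is a nondegenerate quadratic form.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
\emph{Step 1: completing a pit.} After a translation in $y$, assume $\phi(0)>1$. Choose $R$ so that the common support lies in $\{\|y\|<R\}$. Take smooth radial functions $\rho_1,\rho_2$ on $\R^D$ such that:
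\begin{itemize}
\item $\rho_1$ vanishes for $\|y\|\leq R$, has positive radial derivative for $\|y\|>R$, and equals $\|y\|^2$ for large $y$;
\item $\rho_2$ has positive radial derivative for $y\neq0$, satisfies $\rho_2\geq\rho_1-\phi$ and $\rho_2(0)<-1$, and differs from $\|y\|^2$ by a constant for large $y$.
\end{itemize}
The second choice is possible because $(\rho_1-\phi)(0)<-1$. Pick $\tau>0$ with $1+3\tau+\rho_2(0)<0$, and let $J=[-\tau,1+2\tau]$. Define $\Gamma_\Phi(t,y)=t+\gamma_t(y)$ on $J\times\R^D$, where $\gamma_t$ passes through four stages:
\[
\|y\|^2\ \xrightarrow{[-\tau,\,0]}\ \rho_1\ \xrightarrow{[0,\,1]}\ \rho_1-\phi\ \xrightarrow{[1,\,1+\tau]}\ \rho_2\ \xrightarrow{[1+\tau,\,1+2\tau]}\ \|y\|^2+\rho_2(0).
\]
In the second stage, $\gamma_t=\rho_1-\Phi(t,\cdot)$. The other stages are convex combinations, with smooth monotone weights that are constant near the ends of the stage.

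In the first and fourth stages, either the weight has derivative zero, or $\nabla\gamma_t$ vanishes only at $y=0$, where $\gamma_t$ is constant in $t$. So $\nabla_y\Gamma_\Phi=0$ implies $\partial_t\Gamma_\Phi=1$. In the third stage, $\partial_t\Gamma_\Phi\geq1$. In the second stage, $\partial_t\Gamma_\Phi=1$ for $\|y\|\geq R$. Hence all critical points of $\Gamma_\Phi$ lie in the interior of the box
\[
Z_0=[0,1]\times\{\|y\|\leq R\},\qquad\text{on which } \Gamma_\Phi=t-\Phi.
\]
Outside a fixed compact subset of $\operatorname{int}J\times\R^D$, we have $\Gamma_\Phi=\ell_0(t)+\|y\|^2$ for a fixed smooth $\ell_0$. Near both ends of $J$, $\ell_0'=1$. By the choice of $\tau$, the net drop $\kappa=\ell_0(-\tau)-\ell_0(1+2\tau)$ is positive.

\emph{Step 2: wrinkles.} Perturb $\psi$ on a compact set so that it has finitely many critical points. As $Y$ is connected, they lie in one embedded ball. On the boundary of that ball $\mathrm d\psi$ has degree zero, so by Hopf's theorem it extends inside without zeros. Thus Theorem~\ref{thm:EM} applies, and it suffices to treat one of its open sets.

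There the function is $\Theta(t^3-3t+Q(x))$ for a diffeomorphism $\Theta$. Changing the signs of $t$ and $Q$ if needed, assume $\Theta'>0$. The difference $\Theta(v+Q)-\Theta(v)$ is $Q$ times a positive smooth function, whose square root can be absorbed into $x$. We obtain the form
\[
\ell(t)+Q(x)
\]
on a neighborhood of $[-1,1]\times\{\|x\|\leq r_0\}$, for some $r_0>0$. Here $\ell'<0$ on $(-1,1)$ and $\ell'>0$ just outside $[-1,1]$.

The form $Q$ has at least $2D-1$ variables, so it has $D$ squares of the same sign. Changing the signs of both the function and $t$ preserves the properties of $\ell$, and can be undone at the end. Hence we may assume $x=(y,y')$, with $y\in\R^D$ and $Q=\|y\|^2+Q'(y')$.

\emph{Step 3: many small drops.} Choose $t_-<-1$ and $t_+>1$ close to $-1$ and $1$, so that $\ell(t_-)>\ell(t_+)$. For a large integer $L$, set $\eta=(\ell(t_-)-\ell(t_+))/(L\kappa)$. Pick $t_-=t_0<t_1<\dots<t_L=t_+$ with $\ell(t_i)=\ell(t_-)-i\eta\kappa$. On $[t_i,t_{i+1}]$, define
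\[
\tilde\ell(t)=\ell(t_i)+\eta\big(\ell_0(T_i(t))-\ell_0(-\tau)\big),
\]
where $T_i$ is an increasing diffeomorphism onto $J$. Since $\ell_0'>0$ near the ends of $J$, we can choose the $T_i$ so that $\tilde\ell=\ell$ near $t_\pm$ and $\tilde\ell'=1$ near the other $t_i$. Extended by $\ell$, the function $\tilde\ell$ is smooth. Both $\eta$ and $\sup|\tilde\ell-\ell|$ can be made as small as we like.

Add $\theta_0(x)(\tilde\ell-\ell)(t)$ to the function, where $\theta_0$ is a fixed cutoff, equal to one for $\|x\|\leq r_0/2$ and supported in $\{\|x\|<r_0\}$. If $\sup|\tilde\ell-\ell|$ is small, the gradient in $x$ still vanishes only at $x=0$. For $t\in[t_i,t_{i+1}]$ and $\|x\|\leq r_0/2$, use the coordinates $\hat t=T_i(t)$ and $\hat y=y/\sqrt\eta$. Up to a constant, the function there is
\[
\eta\big(\ell_0(\hat t)+\|\hat y\|^2\big)+Q'(y').
\]
Let $\theta_1$ be a fixed cutoff, equal to one near $y'=0$ and supported in $\{\|y'\|<r_0/4\}$. Define $\psi_\Phi$ by adding, for each $i$,
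\[
\eta\,\theta_1(y')\big(\Gamma_\Phi(\hat t,\hat y)-\ell_0(\hat t)-\|\hat y\|^2\big).
\]
For small $\eta$, this term is supported in $(t_i,t_{i+1})\times\{\|x\|<r_0/2\}$. Its gradient in $y'$ is $O(\eta)$, uniformly in $\Phi$. Thus, wherever $\theta_1\neq1$, the gradient of $Q'$ dominates and gives a uniform lower bound on $\|\grad\psi_\Phi\|$. Wherever $\theta_1=1$, the gradient in $(\hat t,\hat y)$ is $\eta\nabla\Gamma_\Phi$.

Let $Z$ be the union of the disjoint boxes $\{(\hat t,\hat y)\in Z_0,\ \|y'\|\leq r_0/4\}$, and let $\pi=(\hat t,\hat y)$. Let $S$ be a compact neighborhood of $Z$, of all the modifications and of the original critical set. We have shown (i), (ii) and the second bound in (iii). On the compact set $S\setminus\operatorname{int}Z$, the function $\psi_\Phi$ does not depend on $\Phi$ and has no critical point, which gives the first bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

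\begin{proof}
Embed $\calN$ in a Euclidean space, and let $\varrho(y,w)=(\Proj_\calN y,\Proj_Kw)$. Let $W$ be a finite union of small grid cubes on which $\varrho$ is defined, and whose interior contains $\calN\times K$. For $f\in\calS$, define on $W$
\[
V_f(y,w)=\big(y-\Proj_\calN y-\xi_f(\varrho(y,w)),\ \ w-w'_f(\varrho(y,w))\big).
\]
The vector $y-\Proj_\calN y$ is normal to $\calN$ and $\xi_f$ is tangent, so the zeros of $V_f$ are exactly the stalled states. For the same reason, and because $K$ is convex, the linear homotopy from $V_f$ to $\mathrm{id}-\varrho$ has all its zeros in $\calN\times K$. By~\eqref{eq:lefschetz}, $\deg(V_f,W,0)=\chi(\calN)$.

There are finitely many blocks and $W$ is compact. Hence there is $\eta>0$ such that $\|V_f\|>2\eta$ on $\partial W$ for all $f$, and
\begin{equation}\label{eq:margin}
\max_{f\in B}\|V_f\|>2\eta\ \text{ on } W\quad\text{for every block $B$ that is not stalling.}
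\end{equation}

For a partition $\mathcal P$ of $\calS$, let $L_{\mathcal P}$ be the linear space of tuples of vectors, indexed by $\calS$, that are constant on the blocks of $\mathcal P$. The continuous map $V=(V_f)_{f\in\calS}$ takes its values in the union of the finitely many spaces $L_{\mathcal P_s}$. Intersect this union with a large cube, and triangulate it with simplices of diameter less than $\eta$, each contained in one of these spaces. By the simplicial approximation theorem, there are a triangulation of $W$ and a map $\tilde V$ within $\eta$ of $V$ which sends each simplex $\sigma$ affinely into a single space $L_{\mathcal P_{s(\sigma)}}$.

Choose a vector $v$ with $\|v\|<\eta$ that avoids, for all $f$, the images under $\tilde V_f$ of the lower-dimensional simplices and of the simplices on which $\tilde V_f$ is singular. Then
\[
\chi(\calN)=\deg(\tilde V_f,W,v)=\sum_\sigma e_\sigma(f),
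\]
where $e_\sigma(f)$ is the sign of the Jacobian of $\tilde V_f$ on $\sigma$ if $v\in\tilde V_f(\sigma)$, and is zero otherwise.

All costs in a block $B$ of $\mathcal P_{s(\sigma)}$ share the same affine map on $\sigma$, so $e_\sigma$ is constant on $B$. If it is nonzero there, then $\tilde V_f=v$ at one common point of $\sigma$ for all $f\in B$. At that point $\|V_f\|\leq2\eta$ for all $f\in B$, so $B$ is stalling by~\eqref{eq:margin}. This proves~\eqref{eq:count}.
\end{proof}

\section{Proof of Lemma~\ref{lem:pebble}}\label{app:pebble}

\begin{proof}
We follow~\cite{Cook,RMNR}. For a free node $v$, put $x_v=1-z_v$. The monomials $x_S=\prod_{v\in S}x_v$, over sets $S$ of free nodes, form a $\Z$-basis of the integer-valued functions of $z$. A \emph{move} adds to $S$, or removes from $S$, a free node whose children are both in $S$ or in row $N$. Call $S$ \emph{reachable} if it can be obtained from $\emptyset$ by moves, passing only through sets of size at most $N-1$. Set $E[x_S]=1$ if $S$ is reachable, and $E[x_S]=0$ otherwise. Then $E[1]=1$.

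We claim that no reachable set contains both children of the root. Such a set would meet every downward path from the root to row $N-1$. Consider the first move after which all these paths are met. It adds a node $v$ to a path $\gamma$ that was not met before. The node $v$ lies in row $N-1$, since otherwise its child on $\gamma$ would already be present. In each of the rows $0,\dots,N-2$, leave $\gamma$ through the other child and continue in that direction to row $N-1$. These $N-1$ branches are disjoint from each other and from $\gamma$, and each must contain a node of the set. Counting $v$, the set has at least $N$ nodes, a contradiction.

The indicator of $B$ is an integer combination of products of the indicator of a sink with monomials $x_S$, where $|S|\leq N-4$. If the sink is the root, each product is a monomial containing both its children, so $E$ vanishes on it. If the sink is a free node $v$, the product is $x_{S'}-x_{S'\cup\{v\}}$, where $S'$ consists of $S$ and the free children of $v$. These two sets have size at most $N-1$, and they are equal or differ by a move. So $E$ vanishes on this product too.
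\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We first encode a pyramid in a pit.

\begin{lemma}\label{lem:pyramid}
There is a family of smooth pits $\Phi_z$ in dimension one, indexed by the pyramids $z$ of all heights $N\geq4$, with $\|\Phi_z\|_{C^3}=O(N^3)$ and the following property. Near each point, $\Phi_z$ is determined by at most $35$ bits of $z$. Unless those bits exhibit a sink, $\|\nabla(t-\Phi_z)\|\geq c_0$ at that point, where $c_0>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Set $z_{ij}=0$ outside the pyramid. Define the bumps and the shrinking bridges
\[
\beta_j(y)=H(y-4j)-H(y-4j-2),\qquad \zeta_j(\mu,y)=H(y-4j-4\mu)-H(y-4j-4),
\]
for $0\leq\mu\leq1$. They are supported in $[4j,4j+3]$ and $[4j,4j+5]$, respectively. We have $\zeta_j(0,\cdot)\geq\beta_j$ and $\zeta_j(1,\cdot)=0$. Let
\[
A_i=\sum_jz_{ij}\beta_j,\qquad J_i=\{j: z_{ij}=1,\ z_{i+1,j}=0\}.
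\]
For $0\leq i<N$, define
\[
A(\tau,\cdot)=
\begin{cases}
(1-\mu)A_i+\mu\big(A_{i+1}+\sum_{j\in J_i}\zeta_j(0,\cdot)\big), & \mu=H(2\tau-2i),\quad \tau\in[i,i+\frac12],\\[3pt]
A_{i+1}+\sum_{j\in J_i}\zeta_j(\mu,\cdot), & \mu=H(2\tau-2i-1),\quad \tau\in[i+\frac12,i+1].
\end{cases}
\]
Extend $A$ by $\beta_0$ for $\tau\leq0$ and by zero for $\tau\geq N$. Then $A$ is smooth, and it and its derivatives are bounded independently of $N$ and $z$. Near $(\tau,y)$, it depends only on the bits with $|i-\tau|\leq2$ and $|j-y/4|\leq3$, of which there are at most $35$.

Suppose that these bits exhibit no sink. We claim that
\begin{equation}\label{eq:HJ}
\partial_\tau A\geq-8\|H'\|_\infty\,|\partial_yA|\quad\text{at } (\tau,y).
\end{equation}
For $\tau\in[i,i+\frac12]$, we have $\partial_\tau A\geq0$. For $\tau\in[i+\frac12,i+1]$, we have $\partial_\tau A=0$ unless $y\in(4j,4j+5)$ for some $j\in J_i$. In that case, $(i,j)$ is not a sink, so $z_{i+1,j+1}=1$ and $j+1\notin J_i$. Also $(i,j-1)$ is not a sink and $z_{i+1,j}=0$, so $j-1\notin J_i$. On $(4j,4j+5)$ we therefore have
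\[
A=\zeta_j(\mu,y)+\beta_{j+1}(y)=H(y-4j-4\mu),
\]
which gives~\eqref{eq:HJ}.

Now let $\lambda(t)=\frac1N+(1-\frac1N)H(4t-2)$, and set
\[
\Phi_z(t,y)=2A\big(N(2-4t),\,y/\lambda(t)\big).
\]
These functions are uniformly bounded and supported in $0\leq y\leq9$. They vanish for $t\leq\frac14$ and equal $\phi=2\beta_0$ for $t\geq\frac34$. Their $C^3$ norms are $O(N^3)$.

For $t\leq\frac12$, inequality~\eqref{eq:HJ} gives $\partial_t\Phi_z\leq C_0|\partial_y\Phi_z|$, with $C_0$ an absolute constant. For $t\geq\frac12$, we have $\Phi_z=2\beta_0(y/\lambda)$, so $\partial_t\Phi_z=-(y/\lambda)\lambda'\,\partial_y\Phi_z$. Since $|y/\lambda|\leq3$ on the support, the same inequality holds. Thus
\[
1\leq|1-\partial_t\Phi_z|+C_0|\partial_y\Phi_z|,
\]
and we can take $c_0=1/(1+C_0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
\emph{Step 1: a base function.} By LICQ, the equations $h_j=0$ define a manifold $\Sigma$ near $\Omega$, of dimension at least three. In it, $\Omega$ is a connected manifold with corners, so its interior $\Omega^\circ$ is connected. LICQ and a partition of unity give a smooth vector field $\nu$ near $\Omega$ in $\calM$ such that $\mathrm dh_j(\nu)=0$ for all $j$, and $\mathrm dg_i(\nu)>0$ at the points of $\Omega$ where $g_i=0$.

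Let $\psi=\sum_{i\in\mathcal I}e^{g_i/\delta}$ on $\Sigma$. For small $\delta>0$, we have $\mathrm d\psi(\nu)>0$ on $\Omega\cap\{\psi\geq\frac12\}$, because the constraints that are not nearly active contribute exponentially little. This set contains $\partial\Omega$. Flowing along $-\nu$ deformation retracts $\Omega$ onto the smooth compact manifold $\Omega\cap\{\psi\leq\frac12\}$, on whose boundary the gradient points outward. Therefore $\psi$ has a compact critical set in $\Omega^\circ$, of index $\chi(\Omega)$. (If $\mathcal I$ is empty, then $\psi=0$ and $\Omega$ has no boundary, so the same is true.)

\emph{Step 2: the costs on $\Sigma$.} If $k=0$, apply Proposition~\ref{prop:hide} to $Y=\Omega^\circ$ with the pits of Lemma~\ref{lem:pyramid}. Call the result $\tilde f_{m,z}$, where $m$ is the empty matching.

If $k\neq0$, modify $\psi$ on a compact subset of $\Omega^\circ$ to make it a Morse function there. By creating pairs of critical points, we can arrange, for any large $n$, that it has $n+k$ critical points of one sign and $n$ of the other. These are the sites. Join every two sites of opposite signs by an arc in $\Omega^\circ$. Since the dimension is at least three, the arcs can be chosen to meet only at their endpoints. Thicken the arc of each pair $e$ to a connected open set $U_e$ containing no other site, so that $U_e\cap U_{e'}=\emptyset$ when $e$ and $e'$ are disjoint.

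The index of $\psi$ on $U_e$ is zero. Define $\tilde f_{m,z}$ by applying Proposition~\ref{prop:hide}, with the pit $\Phi_z$, in each $U_e$ with $e\in m$.

\emph{Step 3: answering queries.} The pairs $e$ whose sets $U_e$ contain a given point intersect pairwise. In a bipartite graph, such edges have a common vertex. The status of that site tells us which modification, if any, is present near the point. At most $35$ bits then determine the function there. Close to a site, the common vertex is that site itself.

By Proposition~\ref{prop:hide}(iii) and Lemma~\ref{lem:pyramid}, there is $c_1>0$, independent of $N$, $m$ and $z$, with the following property. If $\|\grad\tilde f_{m,z}\|<c_1$ at a point of $\Omega$, then what is read there includes an unmatched site or a sink.

\emph{Step 4: extension to $\calM$.} Let $\Pi$ be a tubular projection onto $\Sigma$. Let $\hat f_{m,z}$ be $\tilde f_{m,z}\circ\Pi$ times a fixed cutoff that equals one near $\Omega$. A query to $\hat f_{m,z}$ reduces to at most one query to $\tilde f_{m,z}$, which gives~(i).

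Consider a $c_2$-KKT point $x$ of $\hat f_{m,z}$, for a small constant $c_2$. By compactness, $x$ is close to $\Omega$. On a fixed neighborhood of $\partial\Omega$, the cost equals $\psi\circ\Pi$, and its derivative along $\nu$ is bounded below by a positive constant. The multiplier terms contribute nonnegatively along $\nu$. Hence $x$ lies outside that neighborhood, and so $\lambda=0$ and $\Pi(x)\in\Omega^\circ$.

It follows that $\mathrm d\hat f_{m,z}$ has norm at most $c_2$ on $\bigcap_j\ker\mathrm dh_j(x)$. The differential of $\Pi$ maps this space onto $\mathrm T_{\Pi(x)}\Sigma$ with uniformly bounded inverse. So $\|\grad\tilde f_{m,z}(\Pi(x))\|<c_1$ if $c_2$ is small enough, independently of $N$, $m$ and $z$.

Finally, $\|\hat f_{m,z}\|_{C^3}\leq C_1N^3$ for a constant $C_1\geq1$. Set $f_{m,z}=\hat f_{m,z}/(C_1N^3)\in\calF$. A $c_2/(C_1N^3)$-KKT point of $f_{m,z}$ is a $c_2$-KKT point of $\hat f_{m,z}$. This proves~(ii) with $C=C_1/c_2$.
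\end{proof}

\section{Proof of Proposition~\ref{prop:power}}\label{app:power}

\begin{proof}
Assume that the domain $W$ of the given carrier is open in $\R^n$, with $n$ even. Let $U\subset W$ be a compact neighborhood of the critical set of $G_0$. For $\mathbf y=(y_1,\dots,y_p)\in U^p$, let $\bar y$ be the mean of the $y_i$. Put $v_i=y_i-\bar y$ and $v=(v_1,\dots,v_p)$.

Fix a small $\eta>0$, and let $\sigma(v)=H(\|v\|/\eta-1)$. Let $\kappa(v)$ be smooth and radial, zero for $\|v\|\geq\eta$, with a nondegenerate maximum at the origin and no other critical point in $\{\|v\|<\eta\}$. Define
\[
\hat G_f(\mathbf y)=\sum_{i=1}^pG_f\big(\bar y+\sigma(v)v_i\big)+\kappa(v),\qquad 
\hat X(\mathbf y)=\bigcup_{i=1}^pX\big(\bar y+\sigma(v)v_i\big).
\]
The point $\bar y+\sigma(v)v_i$ is within $2\eta$ of $y_i$, so it lies in $W$. Properties (a) and (c) are inherited, with $pq$ queries.

To check (b), suppose that $\mathbf y$ is critical. If $\|v\|\leq\eta$, all $p$ arguments equal $\bar y$, and differentiating in $\bar y$ gives $p\nabla G_f(\bar y)=0$. If $\|v\|>\eta$, then $\kappa$ vanishes nearby and $v\mapsto\sigma(v)v$ is a local diffeomorphism. So each of the $p$ arguments is critical for $G_f$.

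We now compute the index of $\hat G_0$ on $\operatorname{int}(U^p)$ by comparing it with $\sum_iG_0(y_i)$. At a boundary point of $U^p$, some $y_i$ lies in $\partial U$, where $\nabla G_0$ is bounded away from zero. If $\|v\|>2\eta$, the two functions agree nearby. Otherwise, for small $\eta$, both have a gradient in $\bar y$ close to $p\nabla G_0(y_i)$. So the linear homotopy between them has no critical point on the boundary, and the index is $e^p$.

For $\|v\|<\eta$, we have $\hat G_0=pG_0(\bar y)+\kappa(v)$. In that region the critical points lie on the diagonal $\{v=0\}$, and their index is $(-1)^{n(p-1)}e=e$. Consequently, on $\operatorname{int}(U^p)\setminus\{v=0\}$ the critical set is compact and has index $e^p-e$.

Since $p$ is prime, the cyclic shifts of $(y_1,\dots,y_p)$ act freely on this open set. They preserve $\hat G_f$ and $\hat X$. The quotient manifold is therefore the domain of a $pq$-carrier, and its index is $(e^p-e)/p$.
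\end{proof}

\end{document}
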